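\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[Sparse GLARMA models beyond the square-root rate]
{Variable selection in sparse GLARMA models beyond the square-root rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the regression coefficients of a sparse Poisson GLARMA model can be
estimated, for any finite order, positive moving average coefficients of any size and bounded i.i.d.\
covariates. The answer depends on a tail index $\alpha>0$ attached to the recursion of the model.
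With $s$ active variables among $p$, the local minimax rate is $(s\log p/n)^{1/2}$ if $\alpha>2$, but
it is $(s\log p/n)^{1/\alpha}$ if $\alpha<2$. For bounded $s$, this is also the order of the smallest
coefficient that can be selected. The second regime contains every non-invertible moving average part
as well as invertible ones, and $\alpha$ can be arbitrarily small although the counts have moments of
all orders. The rate is attained, without knowledge of $\alpha$, by a two-stage procedure which solves
$O(\log n)$ Lasso problems.
\end{abstract}

\maketitle

\section{Introduction}

Series of counts, such as hospital admissions or gene expression levels, often come with many
candidate covariates of which few matter. Serial dependence is usually treated as a nuisance in the
search for these few: accounting for it is expected to improve constants, while the smallest detectable
effect stays of order $\sqrt{\log p/n}$. We show that, in a standard model for such data, the dependence
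can change the exponent.

The GLARMA models of Davis, Dunsmuir and Streett \cite{dds03,dds05} are observation-driven: the
log-mean is a regression term plus a filter of past residuals. These papers develop ergodicity and
likelihood theory for the first-order model without covariates. Gomtsyan, L\'evy-Leduc, Ouadah and
Sansonnet \cite{glos} raised the problem of variable selection. They start from a GLM fit and repeatedly
apply the Lasso to a quadratic approximation of the likelihood. In their simulations this recovers the
support better than a Lasso which ignores the dependence. Their theorem, as in the expanded version
\cite{glosb}, concerns a single moving average coefficient in the absence of covariates. It leaves open
how much can be gained from the dependence, and whether an iterated Lasso can collect the gain.

For other observation-driven models, consistency and, in some cases, $\sqrt n$-normality are known
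under contraction or invertibility conditions, see \cite{ddm,davisliu,bgkw}. Sparse estimation in
multivariate count autoregressions is studied in \cite{hrw,mks}. Rates faster than $\sqrt n$ are familiar
for data of infinite variance \cite{dkl}, at the unit root of a moving average \cite{dd96}, and in
independent models with infinite Fisher information, see for instance \cite{sarantsev}. The idea that
sensitive dependence is informative about parameters is an old one in the statistics of chaotic systems
\cite{berliner}. We know of no earlier result which identifies a parameter-dependent polynomial rate in
a GLARMA model.

We consider the model of \cite{glos} with a finite order $q$. Let $\F_t=\sigma(x_k,Y_k,\,k\le t)$. Given
$\F_{t-1}$ and the covariate vector $x_t\in\R^p$, the count $Y_t$ has the Poisson distribution
$\mathcal P(\mu_t^\star)$, where $\mu_t^\star=\exp(W_t^\star)$ and
\begin{equation}\label{eq:model}
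W_t^\star=\beta_0^\star+\sum_{i=1}^p\beta_i^\star x_{t,i}+\sum_{j=1}^q\gamma_j^\star E_{t-j}^\star,
\qquad E_t^\star=Y_t\exp(-W_t^\star)-1,
\end{equation}
with $E_t^\star=0$ for $t\le0$. We observe $(x_t,Y_t)_{1\le t\le n}$, $n\geq2$, and
$\beta^\star=(\beta_1^\star,\dots,\beta_p^\star)'$ is sparse.

Our aim is to find the optimal rate for $\beta^\star$ at each parameter value and to attain it in
polynomial time. The mechanism is the following. An error in $\beta^\star$ is propagated through
\eqref{eq:model} by a product of random matrices. A run of $q$ zeros erases it, but before this happens
it is multiplied by $r$ with probability of order $r^{-\alpha}$. An error of size $\eps$ is therefore
plainly visible in about $n\eps^\alpha$ short episodes. When $\alpha<2$, these episodes carry more
information than the usual $n\eps^2$. The power law is of the type found by Kesten \cite{kesten} and
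Goldie \cite{goldie}; see \cite{roit} for scalar Markovian coefficients. Our matrices have entries of both
signs, can be singular and are driven by an unbounded Markov chain, so we prove the required bounds
directly. The statistical difficulty is that the informative episodes are also those in which a
quadratic approximation is about to fail. We locate them with a computable bound on the sensitivity of
the recursion.

Section \ref{sec:setting} gives the assumptions and defines $\alpha$. The procedure is built in Section
\ref{sec:procedure} and summarized in Section \ref{sec:practical}. Section \ref{sec:results} states the
upper and lower bounds. Section \ref{sec:examples} shows where each regime occurs and discusses the scope
of the results. All proofs are in Section \ref{sec:proofs}.

\section{Statistical inference}

\subsection{The recursion and its derivatives}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $e_j$ for the basis
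vectors. Fix $K\ge2$, which may be arbitrarily large, and assume the following.
\begin{itemize}
\item[(A1)] The $x_t\in[-1,1]^p$ are identically distributed and $x_t$ is independent of $\F_{t-1}$. For
every unit vector $u$, $\mathrm{Var}(u'x_t)\ge1/K$ and $\E\exp((u'x_t)^2/K)\le2$. Given the other
coordinates, each coordinate has a $K$-Lipschitz density on $[-1,1]$ with values in $[1/K,K]$.
\item[(A2)] The vector $\beta^\star$ has at most $s$ non-zero entries, $|\beta^\star|_1\le K$,
$|\beta^\star|_\infty\ge1/K$, $|\beta_0^\star|\le K$, and $1/K\le\gamma_j^\star\le K$ for all $j$.
\end{itemize}
Independent uniform coordinates satisfy (A1). No invertibility is assumed. The letters $c$ and $C$ denote
positive constants which depend only on $q$ and $K$ and may change from line to line. Any further
dependence is shown by a subscript.

Put $\omega=\beta_0-\sum_j\gamma_j$, $g=e^{-\omega}\gamma$ and $\theta=(\beta,g)\in\R^d$, where $d=p+q$.
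Then $W_t=\omega+V_t$ with
\begin{equation}\label{eq:V}
V_t=\beta'x_t+\sum_{j=1}^qg_jR_{t-j},\qquad R_t=Y_te^{-V_t},
\end{equation}
and $R_t=e^\omega$ for $t\le0$. After $q$ consecutive zeros, the last $q$ values of $R_t$ vanish whatever
the parameter. For $q=1$, this reset underlies the ergodicity proof of \cite{dds03}.

Cut the series as soon as $q$ consecutive zeros have been seen, and repeat this on the rest of the series.
The pieces after the first cut are called \emph{cycles}. They are i.i.d. Within a cycle, time runs from $1$
to its length $\tau$, and \eqref{eq:V} starts from $R_t=0$ for $t\le0$. Thus $V_t=V_t(\theta)$ does not
involve $\omega$. Its gradient $D_t=D_t(\theta)$ satisfies
\begin{equation}\label{eq:D}
D_t=\phi_t-\sum_{j=1}^qg_jR_{t-j}D_{t-j},\qquad \phi_t=(x_t',R_{t-1},\dots,R_{t-q})'.
\end{equation}
The matrices of this linear recursion are defined by
\[
A(r)\eta=(-r\,g'\eta,\eta^{(1)},\dots,\eta^{(q-1)})',\qquad A_t=A(R_t),\qquad
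M_{t,k}=A_t\cdots A_{k+1},
\]
for $\eta\in\R^q$, with $M_{k,k}$ the identity and $M_t=M_{t,0}$. Let $z_t=(R_t,\dots,R_{t-q+1})$, and let
$\E_z$ refer to the process with the true parameter started from $z_0=z\in[0,\infty)^q$. By
submultiplicativity, the limit
\[
\rho(a)=\lim_{m\to\infty}\Big(\sup_z\E_z\|M_m\|^a\Big)^{1/m},\qquad a>0,
\]
exists. The \emph{index} $\alpha$ is the solution of $\rho(\alpha)=1$, see Proposition \ref{prop:index}.
The rates will be expressed through
\begin{equation}\label{eq:Psi}
\Psi(\eps)=\eps^2\int_0^{1/\eps}2r\min(1,r^{-\alpha})\,dr=\int_0^12y\min\big(1,(\eps/y)^\alpha\big)\,dy .
\end{equation}
This is an increasing bijection of $(0,1]$, on which it equals $(2\eps^\alpha-\alpha\eps^2)/(2-\alpha)$ if
$\alpha\ne2$ and $\eps^2(1-2\log\eps)$ if $\alpha=2$.

\subsection{The estimation procedure}\label{sec:procedure}

The procedure uses $q$, $K$, $s$ and one small tuning constant $\kappa$. Set
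\[
N=\kappa^{-7}s\log(pn),\qquad n_0=\lfloor\kappa n\rfloor,\qquad \eps_k=2^{-k}\sqrt{N/n},\qquad \bar s=s+q .
\]

\subsubsection{Preliminary estimation}\label{sec:init}

The first observation of a cycle follows an ordinary Poisson GLM. Let $(\wh\omega,\wh\beta^{(0)})$ minimize
\[
\frac1{n_0}\sum\big\{e^{\omega+\beta'x_1}-Y_1(\omega+\beta'x_1)\big\}+\lambda_0(|\omega|+|\beta|_1),
\qquad\lambda_0=\kappa^{-1}\sqrt{\log(pn)/n_0},
\]
under the constraints $|\omega|\le(q+1)K$ and $|\beta|_1\le K$. The sum is over the first $n_0$ cycles.
For $1\le i\le q$, let $\wh g_i^{(0)}$ minimize over $a\ge0$ the absolute value of the monotone function
\[
\varphi_i(a)=\frac1{n_0}\sum\one_{\{Y_1=1,\,Y_2=\dots=Y_i=0\}}
\Big\{\exp\big(\wh\omega+x_{i+1}'\wh\beta^{(0)}+a\,e^{-x_1'\wh\beta^{(0)}}\big)-Y_{i+1}\Big\},
\]
where the sum is over the next $n_0$ cycles. Put $\wh\theta^{(0)}=(\wh\beta^{(0)},\wh g^{(0)})$.

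\subsubsection{Variable selection: the refinement step}\label{sec:step}

For a parameter $\theta$ and a scale $\eps>0$, define the \emph{sensitivity} $S_t=S_t(\theta,\eps)$ within
a cycle by $S_1=\eps$ and
\begin{equation}\label{eq:S}
S_{t+1}=\max\Big\{S_t,\ \sum_{k=1}^t\|M_{t,k}\|(1+R_k)(\eps b_k+S_k^2)\Big\},
\qquad b_k=k+\sum_{j=1}^qR_{k-j},
\end{equation}
all terms being computed at $\theta$. It is $\F_{t-1}$-measurable and non-decreasing in $t$ and $\eps$. As
long as it is at most $1$, it bounds the effect on $V_t$ of a parameter change of order $\eps$ (Lemma
\ref{lem:path}).

The step takes a current estimate $\wt\theta$ and a scale $\eps$, and reads cycles which have not been used
before. A time $t$ is \emph{retained} if $\wt S_t=S_t(\wt\theta,\eps)\le1$. Reading stops as soon as the sum
of $\wt S_t^2$ over the retained times reaches $N$, and the rest of the current cycle is discarded. With
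$F(x)=\exp(-e^x)$, $\dot F$ its derivative and $\wt W_t=\wh\omega+V_t(\wt\theta)$, put
\[
\X_t=\dot F(\wt W_t)D_t(\wt\theta),\qquad \Y_t=\one_{\{Y_t=0\}}-F(\wt W_t)+\X_t'\wt\theta .
\]
The output is a minimizer of
\begin{equation}\label{eq:lasso}
\frac12\sum_{t\ \mathrm{retained}}(\Y_t-\X_t'\theta)^2+\lambda|\theta|_1,
\qquad\lambda=\frac{\kappa^{3/2}N}{\eps\sqrt{\bar s}} .
\end{equation}
As in \cite{glos}, this is a Lasso for a linearization at the current estimate. Here the linearization is
used only at times at which \eqref{eq:S} supports it, and the response is bounded.

\subsection{Practical implementation}\label{sec:practical}

The whole procedure runs as follows.
\begin{itemize}
\item\textsf{Initialization.} Compute $\wh\omega$ and $\wh\theta^{(0)}$ from the first $2n_0$ cycles. (If
there are not that many, return an arbitrary answer.)
\item\textsf{Refinement.} For $k=0,1,\dots$, apply the step to $(\wh\theta^{(k)},\eps_k)$ to get
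$\wh\theta^{(k+1)}$, until the data run out. Let $\wh k$ be the number of completed steps.
\item\textsf{Variable selection.} Return $(\wh\beta,\wh g)=\wh\theta^{(\wh k)}$, the radius
$\wh r=\kappa\eps_{\wh k}$ and the set $\wh J=\{j:|\wh\beta_j|>\wh r\}$.
\end{itemize}
Apart from the convex programs and the $q$ scalar equations, this takes $O(n^2+np)$ operations for fixed
$q$. The index is never computed: a smaller $\alpha$ makes the steps shorter, so that more of them are
completed.

\subsection{Optimal rates}\label{sec:results}

\begin{theo}\label{theo:upper}
There is $\kappa_0>0$, depending only on $q$ and $K$, with the following property. Assume (A1), (A2),
$\kappa\le\kappa_0$ and $N\le\kappa n$. Define $r_n$ by $n\Psi(r_n)=s\log(pn)$. Then, with probability at
least $1-C/\log(pn)$, we have $\wh k\le C\log n$ and
\[
|\wh\beta-\beta^\star|\le\wh r\le C_\kappa r_n .
\]
On this event, $\wh J$ contains no $j$ with $\beta_j^\star=0$ and every $j$ with
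$|\beta_j^\star|>2C_\kappa r_n$.
\end{theo}

The lower bound holds around every parameter value, even when $\beta_0^\star$ and $\gamma^\star$ are known.

\begin{theo}\label{theo:lower}
Assume (A1), $s\ge2$, $p\ge Cs$ and $s^2\log p\le n$. Let $(\beta_0^\circ,\beta^\circ,\gamma^\circ)$ satisfy
(A2), with at most $s/2$ non-zero entries in $\beta^\circ$. Let $\alpha^\circ$ be its index, $\Psi^\circ$ the
corresponding function \eqref{eq:Psi}, and define $r_n^\circ$ by $n\Psi^\circ(r_n^\circ)=s\log(p/s)$. Let
$\mathcal N$ be the set of parameters $(\beta_0^\circ,\beta^\circ+u,\gamma^\circ)$ such that
$|u|\le r_n^\circ$ and $u$ has at most $s/2$ non-zero entries, all outside the support of $\beta^\circ$.
Then every estimator $\bar\beta$ satisfies
\[
\sup_{\mathcal N}\ \PP\big(|\bar\beta-\beta|\ge c\,r_n^\circ\big)\ge\tfrac12 .
\]
Moreover, every estimator of the support is wrong with probability at least $1/2$ at some point of
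$\mathcal N$ at which the non-zero entries of $u$ all exceed $c\,r_n^\circ/\sqrt s$. Finally, the points of
$\mathcal N$ satisfy (A2) with $K+1$ in place of $K$, and $r_n\asymp r_n^\circ$ uniformly on $\mathcal N$
whenever $\log(p/s)\asymp\log(pn)$.
\end{theo}

The last condition holds if $p\ge n^b$ and $s\le p^{1-b}$ for some fixed $b>0$. The two theorems then give
the local minimax rate up to constants. For a fixed value of $\alpha$, it is
\begin{equation}\label{eq:rates}
r_n\asymp
\begin{cases}
\big(s\log p/n\big)^{1/2} & \text{if }\alpha>2,\\[2pt]
\big(s\log p/n\big)^{1/2}\big\{\log\frac{n}{s\log p}\big\}^{-1/2} & \text{if }\alpha=2,\\[2pt]
\big(s\log p/n\big)^{1/\alpha} & \text{if }\alpha<2.
\end{cases}
\end{equation}
For bounded $s$, \eqref{eq:rates} is also the exact order of the signal needed for support recovery. For
fixed $p$ and $\alpha<2$, Theorem \ref{theo:upper} gives the rate $(\log n/n)^{1/\alpha}$.

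The theorems rest on five propositions. The first two establish the power law. Assumptions (A1) and (A2) are
in force throughout, and quantities without an argument are evaluated at the true parameter.

\begin{prop}\label{prop:index}
There is a unique $\alpha>0$ with $\rho(\alpha)=1$. We have $c\le\alpha\le C$, and $\rho(a)-1$ has the sign of
$a-\alpha$. For all $m\geq0$, all $z$ and all unit vectors $\eta\in\R^q$,
\begin{equation}\label{eq:twosided}
c\le\E_z|M_m\eta|^\alpha\le\E_z\|M_m\|^\alpha\le C .
\end{equation}
\end{prop}

\begin{prop}\label{prop:tails}
In a cycle, for $\eps>0$, $0<y\le1$, $r\ge1$ and every unit vector $w\in\R^d$,
\begin{gather}
\PP\big(S_\tau(\theta^\star,\eps)>y\big)\le C(\eps/y)^\alpha,\label{eq:tailS}\\
\PP\big(\text{there is }t\le\tau\text{ with }|w'D_t|\ge r\text{ and }\mu_t^\star\le C\big)\ge c\,r^{-\alpha}.
\label{eq:tailD}
\end{gather}
\end{prop}

The next two propositions, under the assumptions of Theorem \ref{theo:upper}, say that the initialization is
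accurate enough and that each step halves the error bound.

\begin{prop}\label{prop:init}
With probability at least $1-CN^{-2}$, the sample contains $3n_0$ complete cycles and
$|\wh\omega-\omega^\star|+|\wh\theta^{(0)}-\theta^\star|\le\kappa^{3/2}\eps_0$.
\end{prop}

\begin{prop}\label{prop:step}
Let $\eps\le\eps_0$, and let $\wh\omega$ and $\wt\theta$ be non-random with
$|\wh\omega-\omega^\star|\le\kappa^{3/2}\eps_0$ and $|\wt\theta-\theta^\star|\le\kappa\eps$. Apply the
refinement step to an infinite sequence of cycles. With probability at least $1-CN^{-2}$, it reads between
$cN/\Psi(\eps)$ and $CN/\Psi(\eps)$ cycles and, if it retains at most $n$ times, its output is within
$\kappa\eps/2$ of $\theta^\star$.
\end{prop}

The last one, under the assumptions of Theorem \ref{theo:lower}, bounds the information in the sample.

\begin{prop}\label{prop:KL}
On $\mathcal N$ we have $|\alpha-\alpha^\circ|\le C|u|$. For $0<\eps\le r_n^\circ$, there is a probability
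measure $\mathbb Q$ such that, at every point of $\mathcal N$ with $|u|=\eps$, the law $\PP_u$ of the sample
has Kullback--Leibler divergence $\mathrm{KL}(\PP_u,\mathbb Q)\le Cn\Psi^\circ(\eps)$.
\end{prop}

\section{Examples and scope}\label{sec:examples}

The next proposition locates the regimes and relates them to the Fisher information.

\begin{prop}\label{prop:examples}
\begin{itemize}
\item[(a)] If $(\sum_j\gamma_j^\star)^2(1+e^{|\beta^\star|_1-\omega^\star})<1$, then $\alpha>2$.
\item[(b)] If the polynomial $1+\sum_j\gamma_j^\star x^j$ has a root of modulus at most $1$, then
$\alpha\le1$. If it has a root of modulus at most $1+c$, then $\alpha<2$.
\item[(c)] Let $q=1$. Then $\alpha=1$ if and only if $\gamma_1^\star=1$. For any fixed $\gamma_1^\star>0$ and
$\beta^\star$, $\limsup\alpha\le1$ as $\beta_0^\star\to-\infty$. If $\gamma_1^\star>1$, then $\alpha\to0$ as
$\beta_0^\star\to+\infty$.
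\item[(d)] For every $w\ne0$, the Fisher information $\E\sum_{t\le\tau}\mu_t^\star(w'D_t)^2$ of a cycle is
finite if and only if $\alpha>2$. In all cases, $\sup_t\E Y_t^a<\infty$ for every $a>0$.
\end{itemize}
\end{prop}

For instance, if $q=1$, $\gamma_1^\star=1$ and $s$ is bounded, coefficients of order $\log(pn)/n$ can be
selected. By (c), the fast regime also occurs for an arbitrarily small moving average coefficient when the
intercept is low enough, and the exponent $1/\alpha$ is unbounded.

Some restriction on the signs of the $\gamma_j^\star$ is natural, because $\E Y_{1+i+j}=\infty$ if
$\gamma_i^\star<0<\gamma_j^\star$. Indeed, for large $y$, consider the event that $Y_1=y$, $Y_{1+i}=1$ and
$E_t^\star\le1$ at all other times $t\le i+j$. It has probability at least $e^{-Cy\log y}$, and on it
$W_{1+i+j}^\star\ge e^{cy}$.

The theorems do not cover null or negative $\gamma_j^\star$, infinite order, or deterministic designs such as
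the Fourier design of \cite{glos}. For growing $s$, the estimation rate is sharp, but the two bounds for support
recovery differ by a factor $\sqrt s$. The constants have not been optimized, and they deteriorate quickly when
zeros are rare. We make no claim about performance in small samples, or about the stability selection
algorithm of \cite{glos} itself.

\section{Proofs}\label{sec:proofs}

We drop the stars, so that $\theta$ and $\omega$ denote the true values. The constants $c$ and $C$ never
depend on $\kappa$. For $\eps\le1$ we have $\eps\,d\Psi/d\eps=2(\Psi(\eps)-\eps^\alpha)$. For $\eps\le1/2$, the
range $y\le1/2$ in \eqref{eq:Psi} gives $\Psi(\eps)-\eps^\alpha\ge(2^\alpha-1)\eps^\alpha/4$. Once
$\alpha\ge c$ is known, it follows that, for $h\ge1$,
\begin{equation}\label{eq:doubling}
\Psi(h\eps)\le h^2\Psi(\eps),\qquad\text{and}\qquad\Psi(h\eps)\ge c\,h^c\,\Psi(\eps)\ \text{ if }h\eps\le1 .
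\end{equation}

\subsection{Proof of Proposition \ref{prop:index}}

We begin with two lemmas, valid for every initial state $z$. We let $\tau$ be the first $t\ge q$ with
$Y_{t-q+1}=\dots=Y_t=0$, so that $M_m=0$ for $m\ge\tau$.

\begin{lemma}\label{lem:basic}
We have $\mu_t\ge c$. There is a constant $K_1$ such that, conditionally on $\F_{t-1}$ and on all the
covariates,
\[
\E e^{aR_t}\le C_a,\qquad\PP(1/K_1\le R_t\le K_1)\ge c,\qquad\PP(\tau>t+k)\le Ce^{-ck}.
\]
\end{lemma}

\begin{proof}
Since $g$ has positive entries, $V_t\ge-K$. We have $R_t=e^\omega Y_t/\mu_t$, and for $Y\sim\mathcal P(\mu)$
the quantity $\log\E e^{aY/\mu}=\mu(e^{a/\mu}-1)$ decreases in $\mu$. This gives the first bound. The second
follows from the Paley--Zygmund and Markov inequalities. After $q$ values of $R_t$ below $K_1$, the mean is
bounded, and it stays so while zeros are observed. Hence every block of $2q$ times ends with $q$ zeros with
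conditional probability at least $c$.
\end{proof}

Since $g_q\ge c$, we have $|A(r)\eta|\ge c|\eta|$ for $1/K_1\le r\le K_1$. Also, $\|A(r)\|\le C(1+r)$. Let
$\nu$ be Lebesgue measure on $(0,\infty)$ plus a unit mass at $0$, and put $o_t=\sum_jg_jR_{t-j}$.

\begin{lemma}\label{lem:density}
There is a constant $K_2$ with the following property. For every $L$, on $\{o_t\le L\}$, the law of $R_t$ given
$\F_{t-1}$ has a density with respect to $\nu$ which is at most $C_L$, vanishes on $(0,e^{-K-L})$, and is at
least $c_L$ on $\{0\}\cup[K_2e^{-o_t},L]$.
\end{lemma}

\begin{proof}
Condition also on all coordinates of $x_t$ except one for which $|\beta_j|\ge1/K$. Then $\beta'x_t$ has a
density $f$ supported by an interval $I\subset[-K,K]$ of length at least $2/K$, and $c\le f\le C$ on $I$. The
mass of $R_t$ at $0$ is at least $c_L$, and its density at $r>0$ is
\[
\frac1r\sum_{i\ge1}f\big(\log(i/r)-o_t\big)\,\mathcal P(e^\omega i/r)(\{i\}).
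\]
The non-zero terms correspond to the integers in the interval $re^{o_t}e^I$. There are at most $re^{K+L}$ of
them, and at least one if $re^{o_t}\ge K_2=Ke^K$. For $r\le L$, each of these terms is at least $c_L$.
\end{proof}

\subsubsection*{Existence of $\alpha$}
The function $\log\rho$ is convex by H\"older's inequality and finite by Lemma \ref{lem:basic}. For $a<1$,
\[
\E_z\|M_m\|^a\le(\E_z\|M_m\|)^a\,\PP_z(\tau>m)^{1-a}\le C^{am}(Ce^{-cm})^{1-a}.
\]
Hence $\log\rho\le-c$ on $(0,a_0]$ for some constant $a_0<1$.

Next, let $L$ be a large constant. Starting from $z=0$, the event $R_1,\dots,R_m\in[L,2L]$ has probability at
least $c^m$ by Lemma \ref{lem:density}. The first coordinate $\psi_t$ of $M_te_1$ satisfies
$\psi_t=-R_t\sum_jg_j\psi_{t-j}$. On this event, induction gives
$|\psi_t|\ge\frac12Lg_1|\psi_{t-1}|\ge2|\psi_{t-1}|$. Therefore $\rho(a)\ge c\,2^a$. Convexity now gives the
assertions on $\alpha$, together with
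\begin{equation}\label{eq:slope}
\log\rho(a)\ge c(a-\alpha)\qquad\text{for }a\ge\alpha .
\end{equation}

\subsubsection*{Proof of \eqref{eq:twosided}}
Put $U_m=\sup_z\E_z\|M_m\|^\alpha$ and $u_m=\inf_{z,|\eta|=1}\E_z|M_m\eta|^\alpha$. The first sequence is
submultiplicative and the second supermultiplicative, so $\rho(\alpha)=1$ gives $u_m\le1\le U_m$. It suffices
to prove $u_m\ge cU_m$. By Lemma \ref{lem:basic}, $U_{m+1}\ge cU_m$ and $u_{m+1}\le Cu_m$.

Write $M_{t,t-q}=\Pi(z_t)$ and $G_m(z)=\E_z\|M_m\Pi(z)\|^\alpha\le U_m\|\Pi(z)\|^\alpha$. By the Markov
property,
\[
cU_m\le U_{m+2q}\le\sup_z\E_z\big[\|\Pi(z_q)\|^\alpha G_m(z_{2q})\big].
\]
By Lemma \ref{lem:basic}, the event $\max_{1\le t\le2q}R_t>L$ contributes at most $CU_m/L$. Fix $L$ so large
that this is absorbed by the left-hand side. On the complement, apply Lemma \ref{lem:density} at the times
$q<t\le2q$. For some constant $\ell>0$ we obtain
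\begin{equation}\label{eq:compact}
U_m\le C\int_{\mathcal K}G_m\,d\nu^{\otimes q},\qquad\mathcal K=(\{0\}\cup[\ell,L])^q .
\end{equation}

Now start from any $z$ and any unit $\eta$. With probability at least $c$, we have
$R_1,\dots,R_q\in[1/K_1,K_1]$, and then $|M_q\eta|\ge c$. Choose $L_1\ge K_2$ with $K_2e^{-g_qL_1}\le\ell$, and
put $\mathcal B=[L_1,2L_1]^{2q}$. If $(R_{q+1},\dots,R_{3q})\in\mathcal B$, then $o_t\ge g_qL_1$ for
$3q<t\le4q$. By Lemma \ref{lem:density}, the conditional law of $(R_{q+1},\dots,R_{4q})$ therefore dominates
$c\,\nu^{\otimes3q}$ on $\mathcal B\times\mathcal K$. We claim that, for every $q\times q$ matrix $B$ and every
unit $\eta$,
\begin{equation}\label{eq:span}
\int_{\mathcal B}|BA(r_{2q})\cdots A(r_1)\eta|^\alpha\,dr\ge c\|B\|^\alpha .
\end{equation}
Taking $B=M_{m+4q,4q}\Pi(z_{4q})$ gives $u_{m+4q}\ge c\int_{\mathcal K}G_m\,d\nu^{\otimes q}$. With
\eqref{eq:compact}, this yields $u_m\ge cU_m$.

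It remains to prove \eqref{eq:span}. By homogeneity and compactness in $(B,\eta,g,\alpha)$, it is enough that
the vectors $A(r_{2q})\cdots A(r_1)\eta$, $r\in\mathcal B$, span $\R^q$. Let $\psi_t=-r_t\sum_jg_j\psi_{t-j}$ be
the first coordinate after $t$ factors, and take $r$ in the interior of $\mathcal B$. The factors are
invertible, so $\psi_t\ne0$ for some $1\le t\le q$. If $\psi_t\ne0$, a small change of $r_t$ ensures
$\psi_{t+1}\ne0$, because $g_1\ne0$. Hence there is an interior point at which $\psi_{q+1},\dots,\psi_{2q}$ are
all non-zero. At that point, their Jacobian with respect to $r_{q+1},\dots,r_{2q}$ is triangular with diagonal
entries $\psi_t/r_t\ne0$. The set of vectors thus has non-empty interior. \qed

\subsection{Proof of Proposition \ref{prop:tails}}

We first turn \eqref{eq:twosided} into tail bounds.

\begin{lemma}\label{lem:kesten}
For all $z$, all unit $\eta$ and all $r\ge1$,
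\[
\PP_z\Big(\sup_m\|M_m\|>r\Big)\le Cr^{-\alpha},\qquad
\PP_z\big(\exists\,t\geq1:\ |g'M_{t-1}\eta|\ge r,\ \mu_t\le C\big)\ge cr^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the first time at which $\|M_m\|>r$. The strong Markov property and \eqref{eq:twosided} give
$C\ge\E_z\|M_m\|^\alpha\ge cr^\alpha\PP_z(\sigma\le m)$, which is the first bound. Since $M_m=0$ for
$m\ge\tau$, Lemma \ref{lem:basic} then gives $\sum_m\PP_z(\|M_m\|>y)\le Cy^{-\alpha}$ for all $y>0$.

Now let $\sigma$ be the first time at which $|M_m\eta|>r$. By \eqref{eq:twosided},
\[
c\le\E_z|M_m\eta|^\alpha\le C\E_z[|M_\sigma\eta|^\alpha;\sigma\le m]+r^\alpha\PP_z(\tau>m),
\]
so $\E_z[|M_\sigma\eta|^\alpha;\sigma<\infty]\ge c$. On the other hand,
\[
\E_z[|M_\sigma\eta|^{\alpha+1};\sigma<\infty]\le C\sum_{m\ge0}\E_z[|M_m\eta|^{\alpha+1};|M_m\eta|\le r]
\le C\int_0^ry^\alpha y^{-\alpha}\,dy=Cr .
\]
H\"older's inequality gives $\PP_z(\sigma<\infty)\ge cr^{-\alpha}$. With conditional probability at least $c$,
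the $2q$ values of $R_t$ which follow $\sigma$ lie in $[1/K_1,K_1]$. In that case $|M_{\sigma+2q}\eta|\ge cr$.
The coordinates of this vector are $-R_tg'M_{t-1}\eta$ for $\sigma+q<t\le\sigma+2q$, and $\mu_t\le C$ at these
times. It remains to multiply $r$ by a constant.
\end{proof}

Put $\Xi_k=(1+R_k)\sup_{t\ge k}\|M_{t,k}\|\ge1$. For all $j$, $k$ and $r>0$,
\begin{equation}\label{eq:Xi}
\PP(\Xi_k>r\mid\F_{k-1},x_k,x_j)\le Cr^{-\alpha}.
\end{equation}
For $j\le k$, this follows from Lemmas \ref{lem:basic} and \ref{lem:kesten}. For $j>k$, conditioning on $x_j$
does not affect the times $t<j$, while $\sup_{t\ge j}\|M_{t,k}\|\le C\,\Xi_j\|M_{j-1,k}\|$. We apply the first
case to $\Xi_j$, and then \eqref{eq:twosided} to $M_{j-1,k}$.

Let $\sigma$ be a random time with $\{\sigma\le k\}\in\F_{k-1}$, and let $a_k\ge0$ be determined by $\F_{k-1}$
and $x_k$. Since $\sum_i1/(2i^2)<1$, a union bound and \eqref{eq:Xi} give
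\begin{equation}\label{eq:sum}
\PP\Big(\sum_{k=\sigma}^\tau\Xi_ka_k>y\Big)\le Cy^{-\alpha}\,\E\sum_{k=\sigma}^\tau(k-\sigma+1)^{2\alpha}a_k^\alpha .
\end{equation}
This also holds conditionally on any one $x_j$, or on $\F_{\sigma-1}$ if $\sigma$ is non-random.

\subsubsection*{Proof of \eqref{eq:tailS}}
Let $y_0\le1$ be a small constant and $G=\sup_{y\le y_0}y^\alpha\PP(S_\tau>y)\le1$. Take $\eps<y\le y_0$, put
$y_i=4^{-i}y$, and let $\sigma_i$ be the first $k$ with $S_k>y_{i+1}$. If $S_\tau>y$, then \eqref{eq:S}, applied
at the first time at which $S_t>y$, gives
\[
y<\eps\sum_{k=1}^\tau\Xi_kb_k+\sum_{i\ge0}y_i^2\sum_{k=\sigma_i}^\tau\Xi_k .
\]
So either the first sum exceeds $y/2$, or the $i$th term of the second exceeds $2^{-i-2}y$ for some $i$. By
\eqref{eq:sum} and Lemma \ref{lem:basic},
\[
\PP(S_\tau>y)\le C(\eps/y)^\alpha+C\sum_{i\ge0}(2^iy_i^2/y)^\alpha\,\PP(S_\tau>y_{i+1})
\le C(\eps/y)^\alpha+CG\sum_{i\ge0}2^{-i\alpha}.
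\]
Thus $G\le C\eps^\alpha+Cy_0^\alpha G$, and $G\le C\eps^\alpha$ if $y_0$ is small enough. The range
$y_0<y\le1$ follows by monotonicity. The same proof gives \eqref{eq:tailS} conditionally on any one $x_j$.

\subsubsection*{Proof of \eqref{eq:tailD}}
Write $w=(u,v)\in\R^p\times\R^q$, $\delta_t=w'D_t$ and
$\eta_t=-(R_t\delta_t,\dots,R_{t-q+1}\delta_{t-q+1})'$. By \eqref{eq:D},
\[
\delta_t=w'\phi_t+g'\eta_{t-1},\qquad\eta_t=A_t\eta_{t-1}-R_t(w'\phi_t)e_1 .
\]
Choose $i$ with $|v_i|$ maximal and put $T=v_i-g_iu'x_1$. By (A1), $(\E T^2)^{1/2}$ is at least $c|u|$ and at
least $|v_i|-C|u|$, hence at least $c$. Also $\E T^4\le C$, so $\PP(|T|\ge c)\ge c$. For large $L$, consider the
event $\Omega_L$ on which
\[
|T|\ge c,\qquad L\le R_1\le2L,\qquad|u'x_{i+1}|\le C,\qquad1/K_1\le R_{i+1}\le K_1,
\]
and $Y_k=0$ for $2\le k\le q+1$, $k\ne i+1$. Its probability is at least $c_L$. On $\Omega_L$ we have
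$\tau>q+1$, $|z_{q+1}|\le K_1$ and $\delta_{i+1}=u'x_{i+1}+R_1T$. Hence $|\eta_{q+1}|\ge cL$.

For $q+1<t\le\tau$,
\[
\big|\delta_t-g'M_{t-1,q+1}\eta_{q+1}\big|\le C\sum_{k=q+2}^\tau\Xi_k|w'\phi_k| .
\]
Condition on $\F_{q+1}$, on $\Omega_L$. By \eqref{eq:sum}, the right-hand side exceeds $r$ with probability at
most $Cr^{-\alpha}$, where $C$ does not depend on $L$. By Lemma \ref{lem:kesten}, for $r\ge L$ there is, with
probability at least $c(L/r)^\alpha$, a time $t$ with $|g'M_{t-1,q+1}\eta_{q+1}|\ge2r$ and $\mu_t\le C$. Such a
time is at most $\tau$. Indeed, the coordinate of $M_{t,q+1}\eta_{q+1}$ which corresponds to a time $k$ vanishes
when $Y_k=0$, so this vector is null from $t=\tau$ on.

Fix $L$ with $cL^\alpha\ge2C$ and subtract the two probabilities. This gives \eqref{eq:tailD} for $r\ge L$, and
hence for $r\ge1$. \qed

\subsection{Properties of the sensitivity}

For $w=(u,v)\in\mathbb C^p\times\mathbb C^q$, define a norm, depending on the cycle, by
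\[
[w]=\max\Big(|w|,\ \max_{k\le\tau}|u'x_k|/k\Big).
\]
By \eqref{eq:S}, $S_t\ge\eps$ and $S_t\ge\eps k(1+R_k)$ for $1\le k<t$. Consequently, if $|g|\le C$,
\begin{equation}\label{eq:growth}
\eps b_t\le CS_t,\qquad\min(1,S_{t+1})\le C(1+R_t)\min(1,S_t).
\end{equation}

The next lemma is deterministic. It is a form of Cauchy's method of majorants.

\begin{lemma}\label{lem:path}
There is a constant $\zeta\in(0,1)$ with the following property. Let $\vartheta\in\R^d$ be within distance $1$ of
the true parameter, let $t\le\tau$, and suppose that $S_t=S_t(\vartheta,\eps)\le1$. If $[w]\le\zeta\eps$, then
\begin{equation}\label{eq:path}
|V_t(\vartheta+w)-V_t(\vartheta)|\le S_t,\qquad\text{and}\qquad S_t(\vartheta+w,\zeta\eps)\le S_t\ \text{ if $w$ is real.}
\end{equation}
Moreover, for all $w_1$ and all $w$ with $[w]\le\zeta\eps/2$,
\begin{align}
|w_1'D_t(\vartheta)|&\le C[w_1]S_t/\eps,\label{eq:c1}\\
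|V_t(\vartheta+w)-V_t(\vartheta)-w'D_t(\vartheta)|&\le C[w]^2S_t/\eps^2,\label{eq:c2}\\
|w_1'D_t(\vartheta+w)-w_1'D_t(\vartheta)|&\le C[w][w_1]S_t/\eps^2.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
In this proof, plain symbols refer to $(\vartheta,\eps)$ and barred symbols to $(\vartheta+w,\zeta\eps)$. Put
$\Delta_k=\bar V_k-V_k$ and $\eta_k=\bar z_k-z_k$. Then $\eta_0=0$, $\bar R_k=R_ke^{-\Delta_k}$, and
\[
\Delta_k=w'\phi_k+(g+v)'\eta_{k-1},\qquad\eta_k=A_k\eta_{k-1}+R_k\iota_ke_1,
\]
where $\iota_k=(e^{-\Delta_k}-1+\Delta_k)-w'\phi_k-v'\eta_{k-1}$. Note that $|w'\phi_k|\le\zeta\eps b_k$ and
$|v|\le\zeta S_k$.

We show by induction on $k\le t$ that $|\eta_{k-1}|\le\sqrt\zeta S_k$. If this holds up to $k$, then
\eqref{eq:growth} gives, for $j\le k$ and small $\zeta$,
\[
|\Delta_j|\le C\sqrt\zeta S_j\le S_j\le1,\qquad|\iota_j|\le C\zeta(\eps b_j+S_j^2).
\]
Hence $|\eta_k|\le\sum_{j\le k}\|M_{k,j}\|R_j|\iota_j|\le C\zeta S_{k+1}\le\sqrt\zeta S_{k+1}$. This proves the
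first part of \eqref{eq:path}.

For the second part, we show by induction that $\bar S_k\le\sqrt\zeta S_k$, which is clear for $k=1$. Suppose that
it holds up to $k<t$, and put $\bar a_j=(1+\bar R_j)(\zeta\eps\bar b_j+\bar S_j^2)$. For $j\le k$, the bound on
$\Delta_j$ gives
\[
\bar a_j\le C\zeta(1+R_j)(\eps b_j+S_j^2),\qquad\|\bar A_j-A_j\|\le C\sqrt\zeta R_jS_j .
\]
The identity $\bar M_{k,i}=M_{k,i}+\sum_{j=i+1}^kM_{k,j}(\bar A_j-A_j)\bar M_{j-1,i}$ then yields
\[
\sum_{i\le k}\|\bar M_{k,i}\|\bar a_i\le\sum_{j\le k}\|M_{k,j}\|\big(\bar a_j+\|\bar A_j-A_j\|\bar S_j\big)
\le C\zeta S_{k+1}\le\sqrt\zeta S_{k+1},
\]
which completes the induction.

Finally, $w\mapsto V_t(\vartheta+w)-V_t(\vartheta)$ is entire and bounded by $S_t$ on the complex ball
$[w]\le\zeta\eps$. Cauchy's estimates for its first two derivatives on the ball of half the radius give
\eqref{eq:c1}--\eqref{eq:c3}.
\end{proof}

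At the true parameter, put
\[
\Gamma(\eps)=\sum_{t\le\tau}\min\big(1,S_t(\theta,\eps)^2\big),\qquad
\Gamma_\mu(\eps)=\sum_{t\le\tau}\mu_t\min\big(1,S_t(\theta,\eps)^2\big).
\]

\begin{lemma}\label{lem:moments}
For every real unit vector $w$, $\eps>0$, $h\ge1$, $0<y\le1$ and $i\in\{1,2,3,4\}$,
\begin{gather*}
\PP\big(S_\tau(\theta,\eps)>y,\ [w]\ge h\big)\le Ce^{-ch^2}(\eps/y)^\alpha,\\
\E\big[\Gamma(\eps)^i+\Gamma_\mu(\eps);\ [w]\ge h\big]\le Ce^{-ch^2}\Psi(\eps).
\end{gather*}
\end{lemma}

\begin{proof}
For $h>1$, the event $[w]\ge h$ is contained in the union of the events $|u'x_j|\ge hj$, whose probabilities sum
to at most $Ce^{-ch^2}$. It therefore suffices to prove the bounds without the event $[w]\ge h$ and the factor
$e^{-ch^2}$, conditionally on a single $x_j$. For the first bound this has been done.

By Lemma \ref{lem:basic}, the expected number of $t\le\tau$ with $S_t>y$ is at most $C\PP(S_\tau>y)$.
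Integrating against $2y\,dy$ over $(0,1)$ gives $\E\Gamma\le C\Psi(\eps)$. Next,
$\Gamma^i\le i\sum_{t\le\tau}\min(1,S_t^2)(\tau-t+1)^{i-1}$, so $\E\Gamma^i\le C\E\Gamma$. Finally, with
$t_0=\max(1,t-q)$, \eqref{eq:growth} gives
\[
\mu_t\min(1,S_t^2)\one_{\{t\le\tau\}}\le C\min(1,S_{t_0}^2)\one_{\{t_0\le\tau\}}\prod_{k=t_0}^{t-1}e^{CR_k}.
\]
Conditioning on $\F_{t_0-1}$ shows that $\E\Gamma_\mu\le C\E\Gamma$.
\end{proof}

Lemmas \ref{lem:path} and \ref{lem:moments} and the bound \eqref{eq:tailS} only use that the initial values of
$R_t$ are bounded and are the same for the parameters being compared. When $\omega$ is held fixed, they thus
also apply to the piece of the series before the first cut.

\subsection{Proofs of Propositions \ref{prop:init} and \ref{prop:step} and of Theorem \ref{theo:upper}}

The following lemma combines the usual analysis of the Lasso \cite{brt} with the sampling argument behind
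Oliveira's transfer principle \cite[Lemma 5.1]{oliveira}.

\begin{lemma}\label{lem:lasso}
Let $c_1$ and $C_1$ be constants. Let $\Sigma$ be a random positive semidefinite matrix of order at most $d$, with
$\PP(w'\Sigma w<c_1)\le e^{-c_1N}$ for each unit $w$. If $\kappa$ is small, the following holds with probability
at least $1-e^{-c_1N/2}$. If the diagonal entries of $\Sigma$ are at most $C_1$, and if a vector $w$, a number
$B>0$ and a set $I$ of at most $\bar s$ indices satisfy
\begin{equation}\label{eq:basic}
c_1w'\Sigma w\le C_1B^2+B\bar s^{-1/2}\big(3|w_I|_1-|w_{I^c}|_1\big),
\end{equation}
then $|w|\le CB$.
\end{lemma}

\begin{proof}
Let $k=1+\lceil64C_1\bar s/c_1\rceil$. There are at most $(2d)^k\le e^{c_1N/2}$ averages of $k$ vectors of the
form $\pm e_j$. With the stated probability, the form $Q(w)=w'\Sigma w-c_1|w|^2$ is non-negative on all of them.
Given $w$ with $|w|_1=1$, draw $k$ independent vectors, each equal to $\mathrm{sign}(w_j)e_j$ with probability
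$|w_j|$. Taking the expectation of $Q$ at their average gives $0\le(1-1/k)Q(w)+C_1/k$. Hence, for all $w$,
\[
w'\Sigma w\ge c_1\big(|w|^2-|w|_1^2/(64\bar s)\big).
\]
The left-hand side of \eqref{eq:basic} is non-negative, so $|w|_1\le\sqrt{\bar s}\,(4|w|+C_1B)$. It follows that
$c_1^2(|w|^2/2-C_1^2B^2/32)\le C_1B^2+3B|w|$, which gives $|w|\le CB$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:init}}

The lengths of the cycles and of the initial piece have exponential tails. For small $\kappa$, the sample
therefore contains $3n_0$ cycles with probability at least $1-Ce^{-cn}$. Note that $n_0\ge N/2$ and
$\lambda_0\le1$.

Let $\Sigma$ be the empirical Gram matrix of the vectors $(1,x_1')'$ of the first $n_0$ cycles. By (A1) and the
Paley--Zygmund inequality, any unit linear form in such a vector exceeds $c$ in absolute value with probability
at least $c$. By Chernoff's bound, $\Sigma$ satisfies the assumption of Lemma \ref{lem:lasso}. By Bernstein's
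inequality, the gradient of the unpenalized criterion at the true value has sup norm at most $\lambda_0/2$, with
probability at least $1-Cn^{-2}$. On the constraint set, the Hessian of this criterion dominates $c\Sigma$.
Comparing the penalized criterion at the minimizer and at the true value gives \eqref{eq:basic} for their
difference, with $B=\lambda_0\sqrt{\bar s}$. Thus $|\wh\omega-\omega|+|\wh\beta^{(0)}-\beta|\le CB$.

Condition on the first $n_0$ cycles. On $\{Y_1=1,Y_2=\dots=Y_i=0\}$, we have
$\mu_{i+1}=\exp(\omega+\beta'x_{i+1}+g_ie^{-\beta'x_1})\le C$. The terms of $\varphi_i(g_i)$ are therefore
i.i.d.\ and subexponential. By (A1), their mean is at most $CB$ in absolute value. With probability at least
$1-CN^{-2}$, we have $|\varphi_i(g_i)|\le CB$ and a proportion at least $c$ of the indicators equal $1$. The
slope of $\varphi_i$ is then at least $c$ on $[0,\infty)$, so
$c|\wh g_i^{(0)}-g_i|\le2|\varphi_i(g_i)|\le CB$. Since $B\le C\kappa^2\eps_0$, the result follows for small
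$\kappa$. \qed

\subsubsection{Proof of Proposition \ref{prop:step}}

Put $w=\theta-\wt\theta$ and $H=[w]/|w|$, with $H=1$ if $w=0$. Thus $[w]\le\kappa\eps H$. Note that
$\eps\le\sqrt\kappa$. Since $[e_j]=1$, \eqref{eq:c1} at $\wt\theta$ gives
\begin{equation}\label{eq:Xsup}
|\X_t|_\infty\le C\wt S_t/\eps\qquad\text{at retained times.}
\end{equation}
In Steps 1 and 2, sums run over the times of one complete cycle at which $\wt S_t\le1$.

\emph{Step 1: information in a cycle.} For a real unit vector $w_1$, put
$Z(w_1)=\min(1,\eps^2\sum(w_1'\X_t)^2)$. We show that
\begin{equation}\label{eq:info}
\E Z(w_1)\ge c\Psi(\eps).
\end{equation}
Let $\bar\eps=\eps/\zeta$, $S_t=S_t(\theta,\bar\eps)$ and $H_1=\max(H,[w_1])$. Let $L$ be a large integer and
$1\le r\le1/(L\bar\eps)$. The event in \eqref{eq:tailD} for $w_1$ has probability at least $cr^{-\alpha}$.

Remove from it the event $S_\tau>L\bar\eps r$, which has probability at most $C(Lr)^{-\alpha}$. On what remains,
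$S_\tau\le1$, and \eqref{eq:c1} gives $S_\tau>c\bar\eps r/H_1$. By Lemma \ref{lem:moments}, the part of it on
which $H_1\ge L$ has probability at most $C\sum_{h\ge L}e^{-ch^2}(h/r)^\alpha$. Remove this part too, and fix $L$
so that a probability at least $cr^{-\alpha}$ is left.

On the resulting event, $[w]\le\kappa L\eps\le\zeta\bar\eps/2$ for small $\kappa$. Apply Lemma \ref{lem:path} at
$(\theta,\bar\eps)$ to the increment $-w$, at the time $t$ given by \eqref{eq:tailD}. By \eqref{eq:path},
$\wt S_t\le1$ and $|\wt W_t-W_t|\le2$, so that $|\dot F(\wt W_t)|\ge c$. By \eqref{eq:c3},
$|w_1'D_t(\wt\theta)|\ge r-C\kappa L^3r\ge r/2$. Hence, with $c_2=\zeta/L$,
\[
\PP\big(Z(w_1)\ge c\eps^2r^2\big)\ge c\min(1,r^{-\alpha}),\qquad0<r\le c_2/\eps .
\]
Integration gives $\E Z(w_1)\ge c\Psi(\eps/c_2)\ge c\Psi(\eps)$.

\emph{Step 2: linearization error in a cycle.} Put
\[
B_t=F\big(\wh\omega+V_t(\theta)\big)-F(\wt W_t)-\X_t'w .
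\]
The function $F$ and its first two derivatives are bounded. If $H\le\kappa^{-1/4}$, then
$[w]\le\kappa^{3/4}\eps$, and \eqref{eq:c1} and \eqref{eq:c2} at $\wt\theta$ give
\begin{equation}\label{eq:goodbias}
|B_t|\le C\kappa^{3/2}\wt S_t\qquad\text{when }\wt S_t\le1 .
\end{equation}
For general $H$, put $\eps_H=\lceil H\rceil\eps/\zeta$. By \eqref{eq:path} at $(\theta,\eps_H)$, both
$\min(1,|V_t(\theta)-V_t(\wt\theta)|)$ and $\min(1,\wt S_t)$ are at most $\min(1,S_t(\theta,\eps_H))$. Together
with \eqref{eq:c1} at $\wt\theta$, this gives $|B_t|\le CH\min(1,S_t(\theta,\eps_H))$ when $\wt S_t\le1$.
Therefore
\[
T:=\sum\wt S_t^2+\kappa^{-3}\one_{\{H>\kappa^{-1/4}\}}\sum B_t^2\le CH^{14}\,\Gamma(\eps_H).
\]
We split according to the value of $\lceil H\rceil$ and use Lemma \ref{lem:moments} and \eqref{eq:doubling}. This
gives $\E T^i\le C\Psi(\eps)$ for $1\le i\le4$.

\emph{Step 3: number of cycles.} If $m\le CN/\Psi(\eps)$, the sum of $T$ over $m$ cycles has mean at most
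$Cm\Psi(\eps)$ and fourth central moment at most $CN^2$. It thus deviates from its mean by $N/2$ or more with
probability at most $CN^{-2}$. Let $n_1=\lceil c_3N/\Psi(\eps)\rceil$ and $n_2=\lceil C_3N/\Psi(\eps)\rceil$,
where the constant $c_3$ is small and $C_3$ is large. With probability at least $1-CN^{-2}$, the following hold.
\begin{itemize}
\item The sum of $T$ over the first $n_1$ cycles is less than $N$, so these cycles are read in full.
\item The sum of $T$ over the first $n_2$ cycles is at most $CN$.
\item Reading stops within $n_2$ cycles. This follows from \eqref{eq:info} and Chernoff's bound, because
$Z(e_1)\le C\sum\wt S_t^2$ by \eqref{eq:Xsup}.
\end{itemize}

\emph{Step 4: the Lasso.} Sums now run over all retained times, so $\sum\wt S_t^2\le N+1$. Write
\[
\Y_t-\X_t'\theta=\xi_t+\bar B_t,\qquad\xi_t=\one_{\{Y_t=0\}}-F(W_t),\qquad|\bar B_t|\le|B_t|+|\wh\omega-\omega| .
\]
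If at most $n$ times are retained, then \eqref{eq:goodbias}, Step 3 and $n|\wh\omega-\omega|^2\le\kappa^3N$ give
$\sum\bar B_t^2\le C\kappa^3N$.

The $\xi_t$ are martingale differences bounded by $1$. Both $\X_t$ and the decision to retain $t$ are known before
$Y_t$ is drawn, and $\sum\X_{t,j}^2\le CN/\eps^2$ surely, by \eqref{eq:Xsup}. The Azuma--Hoeffding inequality
with predictable bounds gives
\[
\PP\Big(\Big|\sum\xi_t\X_t\Big|_\infty>\lambda/2\Big)\le2d\exp(-c\kappa^3N/\bar s)\le CN^{-2}.
\]
Let $\theta+\wh w$ be the output and $I$ the support of $\theta$. Compare \eqref{eq:lasso} at $\theta+\wh w$ and
at $\theta$, and use $ab\le a^2+b^2/4$ for the term containing $\bar B_t$. This gives
\[
\frac12\sum(\X_t'\wh w)^2\le2\sum\bar B_t^2+\lambda\big(3|\wh w_I|_1-|\wh w_{I^c}|_1\big).
\]
Let $\Sigma$ be the sum of $(\eps^2/N)\X_t\X_t'\one_{\{\wt S_t\le1\}}$ over the first $n_1$ cycles. By
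\eqref{eq:info} and Chernoff's bound, it satisfies the assumption of Lemma \ref{lem:lasso}. On the event of Step
3, its diagonal entries are at most $C$, and the last display implies \eqref{eq:basic} with
$B=\kappa^{3/2}\eps$. Hence $|\wh w|\le C\kappa^{3/2}\eps\le\kappa\eps/2$ for small $\kappa$. \qed

\subsubsection{Proof of Theorem \ref{theo:upper}}

Extend the series, and the sequence of steps, beyond time $n$. Say that a step fails if its input satisfies the
assumptions of Proposition \ref{prop:step} but the conclusion does not hold. Each step starts at a new cycle, so
it fails with probability at most $CN^{-2}$. By \eqref{eq:doubling}, there is $k_1\le C\log n$ such that the
lower bound $cN/\Psi(\eps_{k_1})$ on the number of cycles exceeds $n$. With probability at least
$1-C(\log n)N^{-2}\ge1-C/\log(pn)$, the event of Proposition \ref{prop:init} occurs and none of the steps
$0,\dots,k_1$ fails.

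On this event, induction gives $|\wh\theta^{(k)}-\theta|\le\kappa\eps_k$ for $k\le\min(\wh k,k_1)$. Step $k_1$
cannot be completed by time $n$, so $\wh k\le k_1$ and $|\wh\beta-\beta|\le\wh r$. Step $\wh k$ is not completed
by time $n$, although $n_0$ cycles are available after the initialization. By \eqref{eq:doubling},
\[
n_0\le\sum_{k\le\wh k}\frac{CN}{\Psi(\eps_k)}\le\frac{CN}{\Psi(\eps_{\wh k})}.
\]
Thus $\Psi(\eps_{\wh k})\le C_\kappa\Psi(r_n)$, and \eqref{eq:doubling} gives $\wh r\le C_\kappa r_n$. The
assertions on $\wh J$ follow from $|\wh\beta-\beta|_\infty\le\wh r$. \qed

\subsection{Proofs of Proposition \ref{prop:KL} and of Theorem \ref{theo:lower}}

Since $\Psi^\circ(\eps)\ge\eps^2$ on $(0,1]$ and $s^2\log p\le n$, we have $|u|_1\le\sqrt s\,r_n^\circ\le1$ on
$\mathcal N$. Hence (A2) holds there with $K+1$. The values of $\omega$ and $g$ are constant on $\mathcal N$.

\subsubsection{Proof of Proposition \ref{prop:KL}}

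Take $j$ with $|\beta_j^\circ|\ge1/K$, so that $u_j=0$. Given the other coordinates of $x_t$, the densities of
$x_t'\beta^\circ$ and $x_t'(\beta^\circ+u)$ have total variation at most $C$ as functions on $\R$, and differ by a
translation of $u'x_t$. The unconditional densities are thus at $L^1$ distance at most $C\E|u'x_t|\le C|u|$.

Consider functions $f(z,B)$ of a state and a matrix, with the norm $\sup|f(z,B)|/\|B\|^{\alpha^\circ}$. Let
$Tf(z,B)=\E_zf(z_1,A_1B)$ under $\beta^\circ+u$, and define $T^\circ$ likewise under $\beta^\circ$. The norm of
$T^m$ is $\sup_z\E_z\|M_m\|^{\alpha^\circ}$. By Lemma \ref{lem:basic}, $\|T-T^\circ\|\le C|u|$. By
\eqref{eq:twosided}, the powers of $T^\circ$ have norm at most $C$. Expanding $T^m$ gives
$\|T^m\|\le C(1+C|u|)^m$, and \eqref{eq:slope} gives $\alpha^\circ-\alpha\le C|u|$. Exchanging the two parameters
proves the first assertion. Since $\eps^{-C\eps}\le C$, \eqref{eq:Psi} then shows that
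\begin{equation}\label{eq:samePsi}
c\Psi^\circ(\eps)\le\Psi(\eps)\le C\Psi^\circ(\eps)\qquad\text{if }|u|\le\eps\le1 .
\end{equation}

The measure $\mathbb Q$ follows the model at $\theta^\circ$, but moves towards a heavy-tailed law as the
sensitivity grows. Within each cycle, and within the initial piece, put
\[
m_{t,i}=\min\big(1,S_t(\theta^\circ,i\eps/\zeta)\big),\qquad\pi_t=\sum_{i\ge1}2^{-i-1}m_{t,i}^2\le\tfrac12,
\qquad\chi(y)=\frac1{(y+1)(y+2)} .
\]
Under $\mathbb Q$, the covariates keep their law, and the conditional law of $Y_t$ is
$(1-\pi_t)\mathcal P(\mu_t^\circ)+\pi_t\chi$, where $\mu_t^\circ$ is the mean computed at $\theta^\circ$. By the
chain rule, $\mathrm{KL}(\PP_u,\mathbb Q)$ is the expectation under $\PP_u$ of the sum of the divergences
$d_t\ge0$ between $\mathcal P(\mu_t)$ and this mixture.

Let $\theta=\theta^\circ+(u,0)$ and $h=\lceil[(u,0)]/\eps\rceil$. We bound $d_t$ along each path. If $m_{t,h}<1$,
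then $|\log(\mu_t/\mu_t^\circ)|\le m_{t,h}$ by \eqref{eq:path}. Keeping only the first component of the mixture
gives $d_t\le\mu_tm_{t,h}^2+2\pi_t$. If $m_{t,h}=1$, then $\pi_t\ge2^{-h-1}$. Keeping only the second component
gives $d_t\le h+1+2\log(2+\mu_t)\le Ch\mu_t$.

Moreover, \eqref{eq:path} at $\theta$ gives $m_{t,i}\le\min(1,S_t(\theta,\max(i,h)\eps/\zeta^2))$. Hence
\[
\sum_{t\le\tau}d_t\le Ch\,\Gamma_\mu(h\eps/\zeta^2)+\sum_{i\ge1}2^{-i}\,\Gamma(i\eps/\zeta^2).
\]
By Lemma \ref{lem:moments}, \eqref{eq:doubling} and \eqref{eq:samePsi}, the expectation of the right-hand side is
at most $C\Psi^\circ(\eps)$. The sample is covered by the initial piece and the first $n$ cycles, which gives the
result. \qed

\subsubsection{Proof of Theorem \ref{theo:lower}}

Let $k=\lfloor s/2\rfloor$, and let $p_1\ge p/2$ be the number of null entries of $\beta^\circ$. We use the
following form of the Varshamov--Gilbert bound \cite[Lemma 4.10]{massart}: if $p_1\ge4k$, a set with $p_1$
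elements has $M$ subsets of size $k$ whose pairwise symmetric differences have size at least $k/2$, with
$\log M\ge ck\log(p_1/k)$.

Let $\eps=c_4r_n^\circ$ with $c_4$ small. To each subset, associate the vector $u$ equal to $\eps/\sqrt k$ on it
and to $0$ elsewhere. These vectors have norm $\eps$, distinct supports and mutual distances at least
$\eps/\sqrt2$. If $u$ is drawn uniformly among them, its mutual information with the sample is at most
$\max_u\mathrm{KL}(\PP_u,\mathbb Q)$ for any $\mathbb Q$, as in \cite{yangbarron}. By Proposition \ref{prop:KL}
and \eqref{eq:doubling}, this is at most $Cc_4^c\,s\log(p/s)\le\frac14\log M$. Since $p\ge Cs$, we also have
$\log2\le\frac14\log M$. By Fano's inequality, any rule for identifying $u$ has average error probability at least
$1/2$. Both lower bounds follow.

The comparison of $r_n$ with $r_n^\circ$ follows from \eqref{eq:samePsi} at $\eps=r_n^\circ$ and from
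\eqref{eq:doubling}. \qed

\subsection{Proof of Proposition \ref{prop:examples}}

The first coordinate of $M_t\eta$ satisfies $\psi_t=-(Y_t/\mu_t)\sum_j\gamma_j\psi_{t-j}$. Conditionally on
$\F_{t-1}$ and $x_t$, the ratio $Y_t/\mu_t$ has mean $1$ and second moment
$1+1/\mu_t\le1+e^{|\beta|_1-\omega}$.

(a) By Minkowski's inequality, $\E_z\psi_t^2$ tends to $0$ geometrically, uniformly in $z$ and in unit $\eta$.
Hence $\rho(2)<1$.

(b) We have $\E_zM_m=A(e^\omega)^m$, and the eigenvalues of $A(e^\omega)$ are the inverses of the roots of the
polynomial. Hence $\rho(1)\ge1/|x|$ for every root $x$, which gives the first claim. If $\alpha\ge2$, convexity of
$\log\rho$ between $a_0$ and $2$ gives $\log\rho(1)\le-c$. This proves the second claim.

(c) For $q=1$, $\E_z|M_m|=\gamma_1^m$, so $\rho(1)=\gamma_1$. In the rest of this part, constants do not depend on
$\beta_0$.

Let $\beta_0\to-\infty$ and suppose that $Y_t/\mu_t\le2$. Then $\mu_{t+1}\asymp e^{\beta_0}$, and $Y_{t+1}=1$ with
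probability at least $ce^{\beta_0}$. In that case $W_{t+2}\ge\beta_0-C+ce^{-\beta_0}$ is large, so
$Y_{t+2}/\mu_{t+2}\in[1/2,2]$ with probability at least $1/2$. We then have $|A_{t+2}A_{t+1}|\ge ce^{-\beta_0}$,
and the argument can be repeated. Thus $\rho(a)^2\ge c^{1+a}e^{(1-a)\beta_0}$, which tends to infinity for each
$a>1$.

If $\beta_0\to+\infty$, then $Y_t/\mu_t\to1$ in conditional probability, uniformly in the past. Hence
$\liminf\rho(a)\ge\gamma_1^a$ for each $a>0$, and this exceeds $1$ if $\gamma_1>1$.

(d) If $\alpha\le2$, the information is infinite by \eqref{eq:tailD} and $\mu_t\ge c$. Let $\alpha>2$. Along each
path, $S_\tau(\theta,\eps)\to0$ as $\eps\to0$. By \eqref{eq:c1}, Fatou's lemma and Lemma \ref{lem:moments},
\[
\E\sum_{t\le\tau}\mu_t|D_t|_\infty^2\le C\liminf_{\eps\to0}\eps^{-2}\E\Gamma_\mu(\eps)
\le C\lim_{\eps\to0}\eps^{-2}\Psi(\eps)<\infty .
\]
Finally, $\mu_t\le C\prod_{j=1}^qe^{CR_{t-j}}$ has bounded moments of all orders by Lemma \ref{lem:basic}, and so
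does $Y_t$. \qed

\begin{thebibliography}{99}

\bibitem{berliner} L. M. Berliner (1991). Likelihood and Bayesian prediction of chaotic systems.
\emph{J. Amer. Statist. Assoc.} 86, 938--952.

\bibitem{brt} P. J. Bickel, Y. Ritov and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig
selector. \emph{Ann. Statist.} 37, 1705--1732.

\bibitem{bgkw} F. Blasques, P. Gorgi, S. J. Koopman and O. Wintenberger (2016). Feasible invertibility conditions
for maximum likelihood estimation for observation-driven models. arXiv:1610.02863.

\bibitem{dd96} R. A. Davis and W. T. M. Dunsmuir (1996). Maximum likelihood estimation for MA(1) processes with a
root on or near the unit circle. \emph{Econometric Theory} 12, 1--29.

\bibitem{dds03} R. A. Davis, W. T. M. Dunsmuir and S. B. Streett (2003). Observation-driven models for Poisson
counts. \emph{Biometrika} 90, 777--790.

\bibitem{dds05} R. A. Davis, W. T. M. Dunsmuir and S. B. Streett (2005). Maximum likelihood estimation for an
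observation driven model for Poisson counts. \emph{Methodol. Comput. Appl. Probab.} 7, 149--159.

\bibitem{dkl} R. A. Davis, K. Knight and J. Liu (1992). M-estimation for autoregressions with infinite variance.
\emph{Stochastic Process. Appl.} 40, 145--180.

\bibitem{davisliu} R. A. Davis and H. Liu (2012). Theory and inference for a class of observation-driven models
with application to time series of counts. arXiv:1204.3915.

\bibitem{ddm} R. Douc, P. Doukhan and E. Moulines (2012). Ergodicity of observation-driven time series models and
consistency of the maximum likelihood estimator. arXiv:1210.4739.

\bibitem{goldie} C. M. Goldie (1991). Implicit renewal theory and tails of solutions of random equations.
\emph{Ann. Appl. Probab.} 1, 126--166.

\bibitem{glos} M. Gomtsyan, C. L\'evy-Leduc, S. Ouadah and L. Sansonnet (2020). Variable selection in sparse
GLARMA models. arXiv:2007.08623.

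\bibitem{glosb} M. Gomtsyan, C. L\'evy-Leduc, S. Ouadah, L. Sansonnet and T. Blein (2022). Variable selection in
sparse GLARMA models. arXiv:2208.14168.

\bibitem{hrw} E. C. Hall, G. Raskutti and R. Willett (2016). Inference of high-dimensional autoregressive
generalized linear models. arXiv:1605.02693.

\bibitem{kesten} H. Kesten (1973). Random difference equations and renewal theory for products of random matrices.
\emph{Acta Math.} 131, 207--248.

\bibitem{massart} P. Massart (2007). \emph{Concentration Inequalities and Model Selection}. Lecture Notes in
Mathematics 1896, Springer.

\bibitem{mks} S. Mathur, N. Keret and A. Shojaie (2026). Sparse directed network recovery from multivariate count
time series. arXiv:2610.39236.

\bibitem{oliveira} R. I. Oliveira (2013). The lower tail of random quadratic forms, with applications to ordinary
least squares and restricted eigenvalue properties. arXiv:1312.2903.

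\bibitem{roit} A. Roitershtein (2007). One-dimensional linear recursions with Markov-dependent coefficients.
\emph{Ann. Appl. Probab.} 17, 572--608.

\bibitem{sarantsev} A. Sarantsev (2026). Fast convergence for weighted least squares estimates. arXiv:2605.00198.

\bibitem{yangbarron} Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of
convergence. \emph{Ann. Statist.} 27, 1564--1599.

\end{thebibliography}

\end{document}
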